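\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithmic}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\mm}{\bm{m}}
\newcommand{\bze}{\bm{\zeta}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\cv}{\mathrm{cvx}}

\title[The Critical Batch Size of Nonsmooth Stochastic Optimization]
{The Critical Batch Size of Nonsmooth Stochastic Optimization for Nonconvex and Convex Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In large-batch training, the number of steps first falls in inverse proportion to the batch size and then levels off. The turning point is called the critical batch size. We determine it, up to logarithmic factors and over all stochastic first-order optimizers, for $G$-Lipschitz losses in dimension $d$. For nonconvex losses with initial gap $\Delta$, the least number of steps with batch size $b$ that finds a $(\delta,\epsilon)$-stationary point is
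\[
\widetilde{\Theta}\left(\frac{\Delta}{\delta\epsilon}\left(\frac{n}{b}+\min\{n,d^{1/3}\}\right)\right),
\qquad n:=\frac{G^2}{\epsilon^2}.
\]
The critical batch size is therefore $\max\{1,n/d^{1/3}\}$. A new momentum method attains the upper bound, and the lower bound holds for randomized optimizers from polylogarithmic dimension on. For convex losses with $n\le d$, we prove that an optimizer using at most $d$ stochastic gradients needs $\widetilde{\Omega}(\min\{n,(nd)^{1/3}\})$ steps. This passes the $\sqrt d$ limit of earlier lower bounds, matches a known algorithm, and places the critical batch size at $\max\{1,(n^2/d)^{1/3}\}$.
\end{abstract}

\maketitle

\section{Introduction}
\subsection{Background}
An optimizer that takes $K$ steps with batch size $b$ calls the stochastic first-order oracle (SFO) $Kb$ times. The number $K$ measures its serial time, and the SFO complexity $Kb$ measures its total work. Experiments with neural networks \cite{shallue,zhang2019,mccandlish} show that $Kb$ is nearly constant up to a critical batch size $b^\star$ and grows beyond it. McCandlish et al.\ \cite{mccandlish} modeled this by the law
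\begin{align}\label{law}
Kb\approx S^\star\left(1+\frac{b}{b^\star}\right),
\end{align}
where $S^\star$ is the least possible work. Iiduka \cite{iiduka} sought a proof that $b^\star$ exists in nonconvex optimization without a Lipschitz gradient. For stochastic gradient descent (SGD), momentum, and Adam-type methods, he derived two rational functions of $b$ as bounds on $Kb$ and minimized each of them. His conclusion about the actual critical batch size is conditional on these functions fitting the actual SFO complexity.

For losses with a Lipschitz gradient in high dimension, mini-batch SGD is optimal in both work and steps \cite{ghadimi,arjevani,zhou}. Networks with ReLU units lack this smoothness. The standard model for them is a $G$-Lipschitz loss, and the standard target is a $(\delta,\epsilon)$-stationary point \cite{goldstein,zhang2020}. Write $n:=G^2/\epsilon^2$, and let $\Delta$ bound the initial gap. Cutkosky et al.\ \cite{cutkosky} showed that the least work in unrestricted dimension is of order $n\Delta/(\delta\epsilon)$, and Kornowski \cite{kornowski} showed that exact gradients do not reduce it. In dimension $d$, randomized smoothing \cite{duchi,lin} makes batches useful. The rate for smooth losses in \cite{cutkosky}, applied to the smoothed loss with accurate gradients, corresponds to $(nd)^{1/4}\Delta/(\delta\epsilon)$ steps. For the smaller class of weakly convex losses, there are tight sequential bounds \cite{lipan}, and tight parallel bounds in very high dimension and in dimension one \cite{liu}.

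For convex losses, the question goes back to Nemirovski \cite{nemirovski}. Bubeck et al.\ \cite{bubeck} proved that $\widetilde\Omega(\min\{n,\sqrt d\})$ steps are needed with batches of polynomial size. They gave a method with $\widetilde O((nd)^{1/3})$ steps, conjectured its optimality, and asked how much work an optimizer with the fewest steps needs. Carmon et al.\ \cite{resque} and Jambulapati et al.\ \cite{jst} reached the same number of steps with work $\widetilde O(n+(nd)^{1/3})$.

\subsection{Motivation}
Locating $b^\star$ requires two statements: some optimizer keeps the work minimal for all $b\le b^\star$, and no optimizer does so for $b\gg b^\star$. For nonconvex Lipschitz losses in a given dimension, we know of no matching pair of such statements. For convex losses, the known lower bounds stop at $\sqrt d$ steps. This is exactly where batches begin to help, so those bounds do not say how much they can help at minimal work.

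\subsection{Goal}
Our goal is to prove \eqref{law} for the best possible optimizer. Up to logarithmic factors, we obtain
\begin{align*}
S^\star&=\frac{n\Delta}{\delta\epsilon}, & b^\star&=\max\left\{1,\frac{n}{d^{1/3}}\right\} &&\text{for nonconvex losses (Theorem \ref{thm:crit})},\\
S^\star&=n, & b^\star&=\max\left\{1,\frac{n^{2/3}}{d^{1/3}}\right\} &&\text{for convex losses with $n\le d$ (Theorem \ref{thm:critcvx})}.
\end{align*}
In the nonconvex case, we prove both the upper and the lower bound, and they match for all batch sizes of polynomial size. In the convex case, we prove the lower bound. It matches \cite{resque,jst} as long as the work is at most $d$, and it keeps growing polynomially in $b$ after that.

Our optimizer evaluates gradients at a random point of each displacement, as in \cite{zhang2020,cutkosky}, and reweights Gaussian queries, as in \cite{bubeck,resque}. Its new ingredient is a randomized half step that turns every wrong prediction of the trajectory into a decrease of energy. The lower bounds build on Nemirovski's function \cite{nemirovski}, the wall of \cite{bubeck}, and the rarely revealing oracle of \cite{arjevani}. Chains of max-affine blocks also appear in \cite{lipan}. The new ingredients are a min--max block with bounded range, a dyadic scheme that reuses coordinates, and a conic wall whose small leak is hidden in the noise.

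\section{Nonconvex Optimization and Batch Optimizers}
\subsection{Nonconvex optimization}
We write $[N]:=\{1,\dots,N\}$ and use the Euclidean norm. The letters $c,C$ denote positive universal constants that may change between occurrences. Let $\partial L$ be the Clarke subdifferential of $L\colon\R^d\to\R$, and let
\[
\partial_\delta L(\bt):=\operatorname{conv}\bigcup_{\|\bt'-\bt\|\le\delta}\partial L(\bt'),
\qquad
\V_\delta(L,\bt):=\min\{\|\bg\|\colon \bg\in\partial_\delta L(\bt)\}.
\]
In the \emph{nonconvex problem}, $L(\bm 0)-\inf L\le\Delta$, and we seek a $(\delta,\epsilon)$-stationary point, that is, a point with $\V_\delta(L,\bt)\le\epsilon$. In the \emph{convex problem}, $L$ is convex with a minimizer in the unit ball, and we seek a point with $L(\bt)\le\min L+\epsilon$. Other radii reduce to this case by scaling. We assume throughout that $0<\epsilon\le G$ and $0<\delta\le\Delta/G$.

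\subsection{Batch optimizers}
We use the following conditions.
\begin{enumerate}
\item[(S1)] $L$ is $G$-Lipschitz.
\item[(S2)] At $\bt$, the SFO returns $\mathsf G_\xi(\bt)$, a measurable function of $\bt$ and a fresh independent sample $\xi$ from a fixed distribution. Its mean lies in $\partial L(\bt)$ and equals $\nabla L(\bt)$ where the gradient exists. Moreover, $\E\|\mathsf G_\xi(\bt)\|^2\le G^2$.
\item[(S3)] In each step, the optimizer chooses at most $b$ points and calls the SFO once at each. These points, and the final output, are measurable functions of the answers in earlier steps and of an independent random seed.
\end{enumerate}
Mini-batch SGD, momentum, and Adam satisfy (S3) with all $b$ points equal. Let $K^\star(b)$ be the least $K$ for which some optimizer with $K$ steps solves the nonconvex problem with probability at least $2/3$ for every loss and SFO satisfying (S1) and (S2). Define $K^\star_\cv(b)$ in the same way for the convex problem.

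Algorithm \ref{algo} is a momentum method that restarts in each of $T$ epochs. One step places its batch around the straight line predicted by the momentum $\mm$ (line 5). It then simulates single-sample momentum iterations by reweighting the answers, with no further SFO calls (lines 7--11). Finally, it keeps half of the change in momentum and accepts the new position with probability $1/2$ (line 12).

\begin{algorithm}
\caption{Momentum with randomized half steps}
\label{algo}
\begin{algorithmic}[1]
\REQUIRE positive integers $T,N,B$ and $\alpha,r>0$
\STATE $\bt\gets\bm 0$
\FOR{$t=1,\dots,T$}
\STATE $\bar\bt_t\gets\bt$, $\mm\gets\bm 0$
\FOR{$k=1,\dots,N$, as long as $\|\mm\|\le10G\sqrt{NB}$,}
\STATE For all $i\in[B]$ in parallel, draw $s_i\sim\mathrm{Unif}[0,1]$ and $\bze_i\sim\mathcal N(\bm 0,I)$, set $\bm a_i:=\bt-\alpha(i-1+s_i)\mm$, and obtain $\mathsf G_i:=\mathsf G_{\xi_i}(\bm a_i+r\bze_i)$
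\STATE $\bx\gets\bt$, $\bp\gets\bm 0$
\FOR{$i=1,\dots,B$, as long as $\|\bp\|\le10G\sqrt B$,}
\STATE $\bw_i:=\bx-\alpha s_i(\mm+\bp)$, $\bm e_i:=(\bw_i-\bm a_i)/r$
\STATE $\bg_i:=\exp(\langle\bm e_i,\bze_i\rangle-\|\bm e_i\|^2/2)\,\mathsf G_i$
\STATE $\bx\gets\bx-\alpha(\mm+\bp)$, and then $\bp\gets\bp+\bg_i$
\ENDFOR
\STATE $\mm\gets\mm+\bp/2$; with probability $1/2$, $\bt\gets\bx$
\ENDFOR
\ENDFOR
\RETURN $\bar\bt_t$ for a uniformly random $t\in[T]$
\end{algorithmic}
\end{algorithm}

Given $b$, let $n_0:=\lceil2500n\rceil$ and $d_\epsilon:=d+2\log(4G/\epsilon)$. We set
\begin{align}\label{param}
\begin{split}
&N:=\min\left\{n_0,\max\{\lceil d_\epsilon^{1/3}\rceil,\lceil n_0/b\rceil\}\right\},\qquad B:=\lceil n_0/N\rceil,\\
&r:=\frac{\delta}{4\sqrt{d_\epsilon}},\qquad
\alpha:=\frac{\delta}{40G(NB)^{3/2}},\qquad
T:=\left\lceil\frac{640\Delta\sqrt{NB}}{\delta G}\right\rceil.
\end{split}
\end{align}
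Then $B\le b$ and $n_0\le NB\le2n_0$.

\section{Main Results}
All proofs are in the Appendix.

\subsection{Lower bound of $K$}
The hard loss is a chain of about $\Delta/(\delta\epsilon)$ blocks, which we call locks. Opening a lock takes $N$ steps, and its directions stay hidden from a whole batch if $N^3$ is somewhat smaller than $d$. The chain may be much longer than $d$, so opened locks must release their coordinates. We arrange this with one extra lock for each dyadic segment of the chain. Once opened, it overrides all the locks in its segment.

\begin{thm}\label{thm:lower}
Let $\Lambda:=\log(eb\Delta/(\delta\epsilon))$, and suppose that $G/\epsilon\ge C\Lambda$ and $d\ge C\Lambda^2$. Then
\[
K^\star(b)\ge\frac{c}{\Lambda^{5/2}}\,\frac{\Delta}{\delta\epsilon}\left(\frac nb+\min\{n,d^{1/3}\}\right).
\]
Without the term $n/b$, the bound holds even if the oracle returns the exact value and the whole subdifferential of $L$.
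\end{thm}

\subsection{Upper bound of $K$}
Let $L_r(\bt):=\E[L(\bt+r\bze)]$ with $\bze\sim\mathcal N(\bm 0,I)$, and define the energy
\[
\mathcal E(\bt,\mm):=L_r(\bt)+\frac\alpha2\|\mm\|^2.
\]
The inner loop of Algorithm \ref{algo} conserves the expected energy up to a noise term. If $\bp$ becomes large, the trajectory is leaving the predicted line, and the rest of the batch is discarded. Line 12 pays for this. Averaged over its coin, the new energy is exactly
\begin{align}\label{half}
\frac12\mathcal E(\bt,\mm)+\frac12\mathcal E(\bx,\mm+\bp)-\frac\alpha8\|\bp\|^2.
\end{align}
This identity needs no convexity of $L$, because the position is drawn at random instead of being averaged. Each step thus either uses its whole batch or dissipates energy.

\begin{thm}\label{thm:upper}
Suppose that (S1) and (S2) hold and $L(\bm 0)-\inf L\le\Delta$. For all $d,b\ge1$, Algorithm \ref{algo} with \eqref{param} returns a $(\delta,\epsilon)$-stationary point with probability at least $2/3$. Hence,
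\[
K^\star(b)\le TN\le C\,\frac{\Delta}{\delta\epsilon}\left(\frac nb+\min\{n,d_\epsilon^{1/3}\}\right).
\]
\end{thm}

The two bounds give the law \eqref{law}.

\begin{thm}\label{thm:crit}
Under the assumptions of Theorem \ref{thm:lower}, let $S^\star:=\Delta G^2/(\delta\epsilon^3)$ and $b^\star:=\max\{1,n/d^{1/3}\}$. Then
\[
\frac{c}{\Lambda^{5/2}}\,S^\star\left(1+\frac b{b^\star}\right)\le K^\star(b)\,b\le C\,S^\star\left(1+\frac b{b^\star}\right).
\]
\end{thm}

\subsection{Convex losses}
The construction of \cite{bubeck} surrounds Nemirovski's function with a wall that penalizes exploration and reveals nothing about undiscovered directions. We use a tighter wall, the distance to the cone of nonincreasing nonnegative sequences. Its gradient does depend on the undiscovered directions. However, this cone has logarithmic statistical dimension \cite{amelunxen}, so the dependence has relative size only $\widetilde O(d^{-1/2})$. A suitable SFO hides it for $\widetilde\Omega(d)$ calls.

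\begin{thm}\label{thm:cvx}
Suppose that an optimizer with $K$ steps and batch size $b$ solves the convex problem with probability at least $2/3$ for every loss and SFO satisfying (S1) and (S2). Let $S\ge\max\{Kb,n\}$ and $\vartheta:=\min\{1,d/S\}$. Then
\[
K\ge\left\lfloor\frac{c}{\log^6(edS)}\min\left\{\vartheta n,(\vartheta nd)^{1/3}\right\}\right\rfloor.
\]
\end{thm}

In particular, every optimizer with the minimal work $\widetilde O(n)$ needs $\widetilde\Omega(\min\{n,(nd)^{1/3},d^{2/3}\})$ steps.

\begin{thm}\label{thm:critcvx}
Suppose that $4\le n\le d$. Let $b^\star_\cv:=\max\{1,(n^2/d)^{1/3}\}$ and $\bar S(b):=n(1+b/b^\star_\cv)$. Then, for all $b\ge1$,
\[
\frac{c}{\log^6(ebd)}\min\left\{\bar S(b),\sqrt{d\,\bar S(b)}\right\}\le K^\star_\cv(b)\,b\le C\log^7(ed)\,\bar S(b).
\]
\end{thm}

\subsection{Discussion}
For smooth nonconvex losses, the critical batch size is the noise-to-signal ratio, which corresponds to $n$ here \cite{mccandlish,arjevani,zhou}. Theorem \ref{thm:crit} shows that nonsmoothness divides it by $d^{1/3}$. The critical batch size thus grows with the accuracy and shrinks with the model size. If $d\ge n^3$, batches of polynomial size save only logarithmic factors.

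These are worst-case statements. The lower bounds cover SGD, momentum, and Adam, but Algorithm \ref{algo} spreads its batch over distinct points, and we do not claim its rate for those methods. Theorem \ref{thm:cvx} uses noise that is bounded in second moment only. It establishes the rate conjectured in \cite{bubeck} for stochastic optimizers with work at most $d$, and it does not decide that conjecture for exact gradients. For convex losses, we do not give a matching upper bound when $\bar S(b)\gg d$.

\section{Conclusion}
We have determined, up to logarithmic factors, how many steps are needed to reach a stationary point of a Lipschitz nonconvex loss at a given batch size and dimension. The least SFO complexity follows the empirical law \eqref{law}, with critical batch size $\max\{1,G^2/(\epsilon^2d^{1/3})\}$. For convex losses, a tradeoff between steps and work locates the critical batch size whenever the dimension is at least the required number of samples.

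\appendix
\section{Appendix}
We use three rules from \cite{clarke}. The subdifferential of a finite maximum or minimum lies in the convex hull of those of the attaining functions (Proposition 2.3.12). It is also the convex hull of the limits of gradients taken outside any given null set (Theorem 2.5.1). Finally, $\partial(\Phi\circ\bm y)$ lies in the convex hull of the vectors $\sum_I\lambda_I\bg_I$ with $\bm\lambda\in\partial\Phi$ and $\bg_I\in\partial y_I$ (Theorem 2.3.9). If $\bv$ is uniform on the unit sphere of a $k$-dimensional space and $\bm e$ is a unit vector, then \cite[Lemma 2.2]{ball}
\begin{align}\label{cap}
\mathbb P(|\langle\bv,\bm e\rangle|\ge s)\le2e^{-ks^2/2}.
\end{align}

\subsection{Lemmas}
\subsubsection*{The nonconvex construction}
A \emph{lock of length $N$} is given by orthonormal vectors $\bv_1,\dots,\bv_{2N}\in\R^{d_0}$. With $\gamma:=1/(20N)$ and $x_j:=\sqrt{2N}\langle\bv_j,\bx\rangle$, define
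\[
\ell(\bx):=\min_{i\in[N]}\ \max_{i\le j\le2N}\{x_j+(2i-j)\gamma\},\quad
y(\bx):=\max\{-30,\min\{\ell(\bx),30-\|\bx\|\}\}.
\]
For $s\in[N]$, define $\ell^s$ like $\ell$ but with $i,j\le s$. It depends only on $\bv_1,\dots,\bv_s$.

\begin{lem}\label{lem:lock}
\begin{enumerate}
\item[(i)] The function $y$ is $\sqrt{2N}$-Lipschitz, $|y|\le30$, and $y(\bm 0)>0$.
\item[(ii)] If $s\in[N]$ and $|x_j|<\gamma/2$ for all $j\ge s$, then $\ell(\bx)=\ell^s(\bx)<1/10$. If $s=1$, then also $\ell(\bx)>0$.
\item[(iii)] For every closed ball $U$ of radius at most $1$, there is $\bu$ with $\|\bu\|\le1$ such that the following hold for all $\bx\in U$.
\begin{enumerate}
\item[(a)] If $\|\bx\|\ge20$, then $\langle\bx,\bu\rangle\le-\|\bx\|/20$.
\item[(b)] If $y(\bx)\le5$ and $\bg\in\partial y(\bx)$, then $\langle\bg,\bu\rangle\ge0$. If also $\|\bx\|<21$, then $\langle\bg,\bu\rangle\ge1/20$.
\end{enumerate}
\end{enumerate}
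\end{lem}

\begin{proof}
Part (i) is immediate, with $y(\bm 0)=\gamma$.

(ii) For $j\ge s$, the sequence $x_j-j\gamma$ decreases and $x_j+j\gamma$ increases. For $i\le s$, the inner maximum is therefore attained at some $j\le s$. For $i\ge s$, it equals $x_i+i\gamma$, which is least at $i=s$. Hence, $\ell=\ell^s\le x_s+s\gamma<1/10$. If $s=1$, then $\ell=x_1+\gamma>0$.

(iii) Let $U':=\{\bx\in U\colon\ell(\bx)\le5,\ \|\bx\|\le60\}$. We first find $\bu$ satisfying (a) and
\begin{align}\label{ascent}
\langle\bg,\bu\rangle\ge1/20\qquad(\bx\in U',\ \bg\in\partial\ell(\bx)).
\end{align}
If $U'$ is empty, let $\bu$ be the unit vector pointing from the center of $U$ to the origin, or $\bm 0$ if these coincide. Then $\langle\bx,\bu\rangle\le2-\|\bx\|$ on $U$, which gives (a).

Otherwise, say that $j$ is used at $\bx$ if some pair $(i,j)$ attains both the inner maximum and the outer minimum. The set $\partial\ell(\bx)$ lies in the convex hull of the vectors $\sqrt{2N}\bv_j$ with $j$ used at $\bx$. Let $j_0$ be the least index used anywhere in $U'$, say at $\bx^0$. Since $|2i-j|\gamma\le1/10$, the inner maximum at $\bx^0$ gives $x^0_j\le5.1$ for all $j\ge j_0$. Put
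\[
\bz:=\frac{10}{\sqrt{2N}}\sum_{j\in[2N]}\bv_j,\qquad\bu:=\frac{\bz-\bx^0}{70}.
\]
Then $\|\bu\|\le1$ and $\sqrt{2N}\langle\bv_j,\bu\rangle\ge4.9/70$ for $j\ge j_0$, which gives \eqref{ascent}. Since $\|\bx-\bx^0\|\le2$, we have $70\langle\bx,\bu\rangle\le\|\bx\|(12-\|\bx\|)$, which gives (a).

For (b), let $y(\bx)\le5$. If $\|\bx\|>60$, then $y$ is constant near $\bx$. Otherwise, consider $\min\{\ell(\bx),30-\|\bx\|\}\le5$. If the first term attains it, then $\bx\in U'$. If the second does, then $\|\bx\|\ge25$. Thus \eqref{ascent} and (a) give $\langle\bg,\bu\rangle\ge0$. If $\|\bx\|<21$, only the first term attains it, and
\[
\ell(\bx)\ge\max_{j>N}x_j-1/10\ge-\sqrt2\|\bx\|-1/10>-30.
\]
Hence, $y=\ell$ near $\bx$, and \eqref{ascent} applies.
\end{proof}

Let $T\ge2$ be a power of two. A \emph{node} is a dyadic interval $I\subset[T]$. Its size $|I|$ is a power of two that divides its last element $e_I$. Each node has its own lock, with functions $\ell_I$ and $y_I$. The lock has length $N$ if $|I|=1$ and length $1$ otherwise.

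The \emph{register} of $I$ is the pair $\varrho=(|I|,\ e_I/|I|\bmod2^{11})$, and $w_\varrho:=|I|$. Fix $Q\ge2^{11}(\log_2T+1)$, so that there are at most $Q$ registers. Each register owns a separate block $\bx^\varrho\in\R^{d_0}$ of the coordinates of $\bx\in\R^d$, where $d_0:=\lfloor d/Q\rfloor$. We assume that $d_0\ge2N$. Write $\hat\bx^\varrho:=\bx^\varrho/w_\varrho$, and write $\hat\bx^I$ for this vector when $\varrho$ is the register of $I$. For $\bm y=(y_I)_I$, define
\begin{align*}
&a_I:=e_I+|I|(1+y_I),\qquad c_I:=e_I+20|I|(y_I-1),\\
&\Phi_I(\bm y):=\max\left(\{a_I\}\cup\{c_{I'}\colon I'\supsetneq I\}\right),\qquad\Phi(\bm y):=\min_I\Phi_I(\bm y).
\end{align*}
With $\bm y(\bx):=(y_I(\hat\bx^I))_I$, the hard function is
\begin{align}\label{F}
F(\bx):=-\Phi(\bm y(\bx))+\sum_\varrho\max\{0,\|\bx^\varrho\|-20w_\varrho\}.
\end{align}

\begin{lem}\label{lem:F}
The function $F$ is $2(\sqrt N+\sqrt Q)$-Lipschitz, and $F(\bm 0)-\inf F\le32T$. If $y_{[T]}(\hat\bx^{[T]})\le1$, then $\V_1(F,\bx)\ge1/(20\sqrt Q)$.
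\end{lem}

\begin{proof}
As functions of $\bx$, the terms $a_I$ with $|I|=1$ are $\sqrt{2N}$-Lipschitz and have oscillation at most $60$. All other terms that occur in $\Phi$ are $20\sqrt2$-Lipschitz. The sum in \eqref{F} is $\sqrt Q$-Lipschitz. This gives the first claim. The second follows from $\Phi(\bm y(\bm 0))\ge0$ and $\Phi\le a_{[T]}\le32T$.

Next, consider $\bm y$ at which all the numbers $a_I,c_I$ are distinct; this excludes a null set. Near $\bm y$, the function $\Phi$ equals $a_I$ or $c_I$ for a single node $I$. This term attains the maximum in $\Phi_{I_0}$ for some $I_0\subset I$, so $c_{I'}<\Phi$ for all $I'\supsetneq I$. Suppose that $I\ne[T]$, and let $P$ be its parent. Since $\Phi_P\ge\Phi$, we get $a_P\ge\Phi>c_P$, and hence $y_P<21/19$. Therefore,
\[
\Phi\le a_P\le e_I+|I|+2|I|\cdot\frac{40}{19}\le e_I+6|I|,
\]
which implies that $y_I\le5$.

Let $\|\bx'-\bx\|\le1$. Then $y_{[T]}\le5$ at $\bx'$. Call $I$ \emph{active} at $\bx'$ if $y_I\le5$ and $\Phi\in\{a_I,c_I\}$ there. Taking limits of gradients, we see that every $\bm\lambda\in\partial\Phi(\bm y(\bx'))$ is nonnegative, is supported on active nodes, and satisfies $\sum_I\lambda_I/|I|\ge1$.

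An active node has $|\Phi(\bm y(\bx'))-e_I|\le620|I|$, because $-30\le y_I\le5$. The first paragraph also gives $|\Phi(\bm y(\bx'))-\Phi(\bm y(\bx))|\le60$. Thus every node that is active somewhere in the unit ball around $\bx$ has $|\Phi(\bm y(\bx))-e_I|\le680|I|$. Distinct nodes in one register have $|e_I-e_{I'}|\ge2^{11}|I|$, so each register contains at most one such node.

For each register $\varrho$, apply Lemma \ref{lem:lock}(iii) to the ball of radius $1/w_\varrho$ around $\hat\bx^\varrho$. Use the lock of that node, or any lock of the register if there is no such node. Collect the resulting vectors into $\bu\in\R^d$, so that $\|\bu\|\le\sqrt Q$.

Every $\bg\in-\partial F(\bx')$ has the form $\bg'-\bg''$, where $\bg'\in\partial(\Phi\circ\bm y)(\bx')$ and $\bg''$ is a subgradient of the sum in \eqref{F}. By (b) and the chain rule, $\langle\bg',\bu\rangle\ge0$. By (a), $-\langle\bg'',\bu\rangle\ge0$. The first quantity is at least $1/20$ if all the scaled blocks of $\bx'$ have norm below $21$, and the second is at least $1/20$ otherwise. Hence, $\langle\bg,\bu\rangle\ge1/20$ on $-\partial_1F(\bx)$, which proves the last claim.
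\end{proof}

An oracle is \emph{local} if its answer at $\bx$ is the same for any two functions that agree near $\bx$.

\begin{lem}\label{lem:hide}
Choose the orthonormal vectors of each lock uniformly at random, independently for different locks. Consider an optimizer with fewer than $TN$ steps, batch size $b$, and a local oracle for $F$. Its output $\bx$ satisfies $\V_1(F,\bx)\ge1/(20\sqrt Q)$ except with probability at most $8bT^2N^2\exp(-10^{-8}d_0/N^3)$.
\end{lem}

\begin{proof}
Order the $TN$ stages $(t,s)\in[T]\times[N]$ lexicographically. At stage $(t,s)$, the \emph{known} vectors are those of the nodes with $e_I<t$ and the first $s-1$ vectors of the node $\{t\}$. The nodes $I\ne\{t\}$ with $e_I\ge t$ are \emph{future} nodes. A point $\bx$ is \emph{good} if, for every node $I$, either $\|\hat\bx^I\|>60$, or $\hat\bx^I$ satisfies the inequality $|x_j|<\gamma/2$ of its lock for all unknown vectors $\bv_j$ of $I$. The good points form an open set.

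Obtain $F^{t,s}$ from $F$ by replacing $\ell_{\{t\}}$ with $\ell_{\{t\}}^s$, and $\ell_I$ with $0$ for all future nodes. This function depends only on vectors known at the next stage. We claim that $F=F^{t,s}$ at good points.

By Lemma \ref{lem:lock}(ii), the replacement does not change $y_{\{t\}}<1/10$. For a future node, it changes $y_I<1/10$ into $\min\{y_I,0\}$. If $I'$ is a future node and $I\subsetneq I'$, then both before and after the replacement,
\[
c_{I'}<e_{I'}-18|I'|<e_I-29|I|\le a_I.
\]
The terms $c_{I'}$ of future nodes can therefore be deleted. All strict ancestors of $\{t\}$ and of future nodes are future nodes. Hence, $\Phi_{\{t\}}=a_{\{t\}}<t+2$, and $\Phi_I=a_I$ for each future node. The latter value changes only if $y_I>0$, and then it is at least $e_I+|I|\ge t+2$ both before and after. The minimum $\Phi$ is unchanged, which proves the claim. Since $[T]$ is always a future node, Lemma \ref{lem:F} applies at every good point.

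Now run the optimizer with its $k$th step answered by the function of the $k$th stage, and regard the output as one further step. The points of step $k$ depend only on the seed and the vectors known at stage $k$. Given these, each unknown vector is uniform on the sphere of a space of dimension at least $d_0/2$. By \eqref{cap} with $s=1/(2400N\sqrt{2N})$, it violates its inequality at a given point, whose block has norm at most $60$, with probability at most $2\exp(-10^{-8}d_0/N^3)$. There are at most $4TN$ vectors and $bTN$ points. If all points are good for their stages, locality and induction show that this run coincides with the run on $F$.
\end{proof}

\subsubsection*{One step of Algorithm \ref{algo}}
In the next lemma, the parameters are those of \eqref{param}. Within a step, let $\mathcal F_i$ be generated by the earlier steps and by $(s_j,\bze_j,\xi_j)_{j\le i}$.

\begin{lem}\label{lem:energy}
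If inner iteration $i$ is executed, then
\begin{align}\label{moments}
\E[\bg_i\mid\mathcal F_{i-1},s_i]=\nabla L_r(\bw_i),\qquad\E[\|\bg_i\|^2\mid\mathcal F_{i-1},s_i]\le3G^2.
\end{align}
If a step takes $(\bt,\mm)$ to $(\bt^+,\mm^+)$ and ends with the vector $\bp$, then
\[
\E\left[\mathcal E(\bt^+,\mm^+)+\frac\alpha8\|\bp\|^2\,\Big|\,\mathcal F_0\right]\le\mathcal E(\bt,\mm)+\frac34\alpha BG^2.
\]
\end{lem}

\begin{proof}
Let $\bx_i,\bp_i$ be the values after inner iteration $i$, with $\bx_0=\bt$ and $\bp_0=\bm 0$. Whether iteration $i$ is executed is determined by $\mathcal F_{i-1}$. If it is, then
\[
\bw_i-\bm a_i=-\alpha(\bp_0+\dots+\bp_{i-2}+s_i\bp_{i-1}).
\]
This vanishes if $B=1$. If $B>1$, then $N^3\ge d_\epsilon$, and its norm is at most $10\alpha GB^{3/2}=\delta/(4N^{3/2})\le r$. Thus $\|\bm e_i\|\le1$.

The weight in line 9 is the density of $\mathcal N(\bm e_i,I)$ with respect to $\mathcal N(\bm 0,I)$, and its second moment is $\exp(\|\bm e_i\|^2)\le3$. Since $L$ is differentiable almost everywhere, (S2) gives \eqref{moments}.

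Averaging over $s_i$ gives
\[
L_r(\bx_i)-L_r(\bx_{i-1})=-\alpha\langle\E[\bg_i\mid\mathcal F_{i-1}],\mm+\bp_{i-1}\rangle.
\]
The term $\frac\alpha2\|\mm+\bp\|^2$ increases by $\alpha\langle\bg_i,\mm+\bp_{i-1}\rangle+\frac\alpha2\|\bg_i\|^2$. Hence, each executed iteration raises $\mathcal E(\bx,\mm+\bp)$ by at most $\frac32\alpha G^2$ in conditional expectation. Sum over the at most $B$ iterations and apply \eqref{half}, which follows from $\|\mm+\bp/2\|^2=\frac12\|\mm\|^2+\frac12\|\mm+\bp\|^2-\frac14\|\bp\|^2$.
\end{proof}

\subsubsection*{The convex construction}
Let $\bv_1,\dots,\bv_N\in\R^d$ be orthonormal, and now write $x_i:=\langle\bv_i,\bx\rangle$. Fix $\kappa,\rho>0$ with $\kappa\sqrt{1+\log N}\le\rho\le1/2$, and let $A:=\max\{\sqrt N,20N^{3/2}\kappa\}$. Define
\begin{align*}
&\mathcal C_t:=\{z_1\bv_1+\dots+z_t\bv_t\colon z_1\ge\dots\ge z_t\ge0\},\qquad D_t(\bx):=\operatorname{dist}(\bx,\mathcal C_t),\\
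&M_t(\bx):=\max\Big\{1,\ \max_{i\in[t]}\big(4-i/N-\sqrt N x_i\big)\Big\},
\end{align*}
with $\mathcal C_0:=\{\bm 0\}$. Let $\bm\nu_t(\bx)$ be the gradient of the first affine piece that attains $M_t(\bx)$, the constant piece being listed first.

Let $\omega(q)$ equal $1$ for $q\le1/2$, equal $1+(q-1/2)^2/2$ on $[1/2,3/2]$, and equal $q$ for $q\ge3/2$. This function is convex and $C^1$, and $\omega(q)\ge\max\{1,q\}$. Both $\omega'$ and $\tilde\omega(q):=\omega(q)-q\omega'(q)$ take values in $[0,1]$. As functions of $\log q$, they are Lipschitz with constants $3/2$ and $9/4$, respectively. With $q_t:=AD_t/M_t$, put
\[
f:=M_N\,\omega(q_N),\qquad\bh_t:=\frac{1}{2A}\left\{\omega'(q_t)A\nabla D_t+\tilde\omega(q_t)\bm\nu_t\right\},
\]
where the first term is $\bm 0$ if $D_t=0$. The perspective $(a,m)\mapsto m\,\omega(a/m)$ is convex and nondecreasing in both arguments. Hence, $f$ is convex and $2A\bh_N\in\partial f$. Its minimum value is $1$, attained at the point $3N^{-1/2}\sum_i\bv_i$ of norm $3$. The field $\bh_t$ has norm at most $1$ and depends only on $\bv_1,\dots,\bv_t$.

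\begin{lem}\label{lem:wall}
Let $t\in[N]$, and let $\lambda$ be the distance from $\bx$ to the span of $\bv_1,\dots,\bv_{t-1}$. Suppose that
\begin{align}\label{typical}
|x_i+\dots+x_j|\le\kappa\lambda\sqrt{j-i+1}\qquad(t\le i\le j\le N).
\end{align}
Then $f(\bx)\ge5/2$ and $\|\bh_t(\bx)-\bh_N(\bx)\|\le4\rho$.
\end{lem}

\begin{proof}
Let $\bz$ be the projection of $\bx$ onto $\mathcal C_N$, and put $z_{N+1}:=0$ and $Y_s:=\sum_{i\le s}(x_i-z_i)$. The cone is generated by the vectors $\bv_1+\dots+\bv_s$. Optimality therefore gives $Y_s\le0$, with equality whenever $z_s>z_{s+1}$.

Let $j\ge t$ with $z_j>0$, and let $s\ge j$ be the last index with $z_s=z_j$. Then $Y_s-Y_{t-1}\ge0$, so $(s-t+1)z_j\le x_t+\dots+x_s$. By \eqref{typical}, $z_j\le\kappa\lambda/\sqrt{j-t+1}$. Summation by parts now gives
\[
\sum_{j\ge t}x_jz_j\le\kappa\lambda\sum_{s\ge t}(z_s-z_{s+1})\sqrt{s-t+1}\le\kappa\lambda\sum_{j\ge t}\frac{z_j}{\sqrt{j-t+1}}\le\rho^2\lambda^2.
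\]
Since $\sum_{j<t}z_j\bv_j\in\mathcal C_{t-1}$, we obtain
\[
\lambda^2\le D_{t-1}^2\le D_N^2+2\sum_{j\ge t}x_jz_j\le D_N^2+2\rho^2\lambda^2.
\]
Thus $D_N\ge\lambda/\sqrt2$. The projection $\bz'$ of $\bx$ onto $\mathcal C_t\subset\mathcal C_N$ satisfies $\|\bz'-\bz\|^2\le D_t^2-D_N^2\le4\rho^2D_N^2$. Hence, either $D_t=D_N=0$, or
\begin{align}\label{close}
\|\nabla D_t-\nabla D_N\|\le4\rho\quad\text{and}\quad0\le\log(D_t/D_N)\le\rho.
\end{align}

If $2N^{3/2}\kappa\lambda<1$, then $\sqrt N|x_j|<1/(2N)$ for $j\ge t$. The $t$th piece of $M_N$ then exceeds all later pieces, so $f\ge M_N=M_t\ge5/2$. Otherwise, every piece with index $j\ge t$ is at most $4+\sqrt N\kappa\lambda\le9N^{3/2}\kappa\lambda$, whereas
\[
f\ge AD_N\ge14N^{3/2}\kappa\lambda\ge7.
\]
So $f\ge5/2$ in both cases. Moreover, either $M_t=M_N$ and $\bm\nu_t=\bm\nu_N$, or $q_t\ge q_N\ge3/2$. In the latter case, $\omega'=1$ and $\tilde\omega=0$ at both arguments. If $D_N=0$, the two fields agree. Otherwise, \eqref{close} gives
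\[
2A\|\bh_t-\bh_N\|\le4\rho A+\tfrac32\rho A+\tfrac94\rho\sqrt N\le8\rho A.\qedhere
\]
\end{proof}

An SFO has no memory, so it does not know the current index $t$. The next lemma hides the difference $\bh_N-\bh_t$ for all $t$ at once. It combines randomized multilevel debiasing \cite{rhee} with a selection rule modeled on the sparse vector technique of differential privacy \cite{dwork}. Let $\mathrm H^2(P,P'):=1-\int\sqrt{dP\,dP'}$ be the squared Hellinger distance.

\begin{lem}\label{lem:noise}
Let $J\ge0$ be an integer, $\eta:=2^{-J}$, $p\in(0,1]$, and $\Lambda\ge\max\{\log N,1+2\log(1/\eta)\}$. To each list $\bh_1,\dots,\bh_t$ of $t\le N$ vectors of norm at most $1$, one can measurably assign a law $\mathcal Z(\bh_1,\dots,\bh_t)$ with mean $\bh_t$ and second moment at most $144\Lambda^3/p$, such that $\|\bh_t-\bh_N\|\le\eta$ implies
\[
\mathrm H^2\big(\mathcal Z(\bh_1,\dots,\bh_t),\mathcal Z(\bh_1,\dots,\bh_N)\big)\le5p\Lambda\eta^2.
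\]
\end{lem}

\begin{proof}
Note that $J+1\le\Lambda$. For each level $0\le a<J$, let
\[
w_s:=\exp(\Lambda-2^a\|\bh_s-\bh_t\|),\qquad W_s:=1+w_1+\dots+w_s.
\]
Select the index $s\in[t]$ with probability $1/W_{s-1}-1/W_s=w_s/(W_{s-1}W_s)$, and set $X_a:=\bh_s$. With the remaining probability $1/W_t$, set $X_a:=\bh_t$. The levels are independent. Put $X_{-1}:=\bm 0$ and $X_J:=\bh_t$. For $0\le a\le J$, output $(X_a-X_{a-1})/\pi_a$ with probability $\pi_a:=p4^{-a}/2$. Otherwise, output $\bm 0$. This defines $\mathcal Z$, and its mean telescopes to $\bh_t$.

Index $s$ has probability at most $w_s$, and $u^2e^{\Lambda-u}\le4\Lambda^2/N$ for $u\ge2\Lambda$. Hence, $\E\|X_a-\bh_t\|^2\le8\Lambda^24^{-a}$, which also holds for $a=-1$ and $a=J$. It follows that $\E\|X_a-X_{a-1}\|^2\le72\Lambda^24^{-a}$. The second moment is therefore at most $144\Lambda^2(J+1)/p$.

Now compare the two lists at a level $a<J$, and put $\beta:=2^a\eta\le1$. For $s\le t$, their weights differ by a factor of at most $e^\beta$, so their selection probabilities differ by a factor of at most $e^{3\beta}$. For either list, the probability of selecting no index in $[t]$ is at most $1/w_t\le e^{1-\Lambda}\le\eta^2$. The two laws of $X_a$ thus satisfy
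\[
\mathrm H^2\le\tfrac12(e^{3\beta/2}-1)^2+\eta^2\le8\cdot4^a\eta^2.
\]
The final bound is trivial for $a=J$. The quantity $\mathrm H^2$ is subadditive over independent components, does not increase under maps, and is jointly convex. The total is therefore at most $\sum_a\pi_a\cdot10\cdot4^a\eta^2=5p(J+1)\eta^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $Q:=2^{12}\Lambda$, and let $T$ be the largest power of two not exceeding $\Delta/(1280\sqrt Q\,\delta\epsilon)$. Since $\Delta/(\delta\epsilon)\ge G/\epsilon\ge C\Lambda$, we have $T\ge2$. Also, $Q\ge2^{11}(\log_2T+1)$. For a small constant $c_1$, let $N$ be any integer with
\begin{align}\label{adm}
1\le N\le c_1\min\{n/\Lambda,(d/\Lambda^2)^{1/3}\}.
\end{align}
Such integers exist if $C$ is large, and they satisfy $d_0\ge2N$. Define
\[
L(\bt):=40\sqrt Q\,\epsilon\delta\,F(\bt/\delta).
\]
By Lemma \ref{lem:F}, its initial gap is at most $\Delta$, and its Lipschitz constant is at most $80\epsilon(\sqrt{QN}+Q)\le G$. We have $\log(8bT^2N^2)=O(\Lambda)$ and $d_0/N^3\ge2^{-13}c_1^{-3}\Lambda$. For small $c_1$, Lemma \ref{lem:hide} thus gives the following statement:
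\begin{quote}
$(*)$ After fewer than $TN$ steps with a local oracle, the output has $\V_\delta(L,\bt)\ge2\epsilon$ with probability at least $9/10$.
\end{quote}
Let $\bg(\bt)$ be $\nabla L(\bt)$ where it exists, and the least-norm element of $\partial L(\bt)$ elsewhere. This oracle satisfies (S2). It is local, and remains so if $L(\bt)$ and $\partial L(\bt)$ are added to the answer. Take the largest $N$ in \eqref{adm}. Averaging $(*)$ over the locks yields a fixed loss on which the optimizer fails, so
\[
K^\star(b)\ge TN\ge\frac{c}{\Lambda^{3/2}}\frac{\Delta}{\delta\epsilon}\min\{n,d^{1/3}\}.
\]

Next, take $N=1$, so that $\|\bg\|\le160Q\epsilon$. Let $\xi$ be Bernoulli with mean $p:=(160Q)^2/n\le1$. Then $\mathsf G_\xi:=\xi\bg/p$ satisfies (S2). If $Kbp\le T/10$, Markov's inequality shows that, with probability at least $9/10$, fewer than $T$ of the $Kb$ samples equal $1$. Condition on such values of the samples. Steps whose samples all vanish can be simulated without the oracle, and fewer than $T$ steps remain. By $(*)$, the optimizer fails with probability at least $0.81$ overall. Hence,
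\[
K^\star(b)\ge\frac{T}{10bp}\ge\frac{c}{\Lambda^{5/2}}\frac{\Delta}{\delta\epsilon}\frac nb.
\]
Averaging the two bounds proves the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
For epoch $t$, let $\mm_t$ be the final momentum, and let $Z_t:=4\|\mm_t\|^2+\sum\|\bp\|^2$, where the sum is over the final vectors $\bp$ of its steps. Let $\bar\bt_{T+1}$ be the last value of $\bt$. Each epoch starts with zero momentum, so Lemma \ref{lem:energy} gives
\[
\E[L_r(\bar\bt_{t+1})]+\frac\alpha8\E[Z_t]\le\E[L_r(\bar\bt_t)]+\frac34\alpha NBG^2.
\]
Also, $L_r(\bm 0)-\inf L_r\le\Delta+Gr\sqrt d\le2\Delta$. For the uniformly random output epoch $t$, summation and \eqref{param} give
\[
\E[Z_t]\le6NBG^2+\frac{16\Delta}{\alpha T}\le7NBG^2.
\]
Let $\bm\varepsilon_t$ be the sum of $\bg_i-\nabla L_r(\bw_i)$ over all inner iterations executed in epoch $t$. By \eqref{moments}, this is a sum of at most $NB$ martingale differences, and $\E\|\bm\varepsilon_t\|^2\le3NBG^2$. Markov's inequality shows that, with probability at least $1-7/50-3/25>2/3$,
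\begin{align}\label{event}
Z_t<50NBG^2\quad\text{and}\quad\|\bm\varepsilon_t\|\le5G\sqrt{NB}.
\end{align}

Assume \eqref{event}. Then $\|\mm_t\|<10G\sqrt{NB}$, so the epoch ran all $N$ steps. Each step whose inner loop stopped early contributes more than $100BG^2$ to $Z_t$. There are fewer than $N/2$ such steps, so at least $NB/2$ inner iterations were executed. The sum of their vectors $\bg_i$ is $2\mm_t$. The average $\bar\bg$ of their vectors $\nabla L_r(\bw_i)$ therefore satisfies
\[
\|\bar\bg\|\le\frac{2}{NB}\left(\|2\mm_t\|+\|\bm\varepsilon_t\|\right)\le\frac{25G}{\sqrt{NB}}\le\frac\epsilon2.
\]

Each inner iteration moves $\bx$ by at most $20\alpha G\sqrt{NB}$. Thus every $\bw_i$ of the epoch lies within $20\alpha G(NB)^{3/2}=\delta/2$ of $\bar\bt_t$. Gaussian concentration gives
\[
\mathbb P(r\|\bze\|>\delta/2)=\mathbb P\big(\|\bze\|>2\sqrt{d_\epsilon}\big)\le e^{-d_\epsilon/2}\le\epsilon/(4G).
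\]
Hence, $\nabla L_r(\bw_i)=\E[\nabla L(\bw_i+r\bze)]$ is within $\epsilon/2$ of the same expectation conditioned on $r\|\bze\|\le\delta/2$. The latter belongs to the compact convex set $\partial_\delta L(\bar\bt_t)$. Averaging gives $\V_\delta(L,\bar\bt_t)\le\epsilon$.

Finally, \eqref{param} gives $T\le C\Delta/(\delta\epsilon)$ and $N\le C(n/b+\min\{n,d_\epsilon^{1/3}\})$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:crit}}
\begin{proof}
The assumptions imply that $d_\epsilon\le2d$. Since $\min\{n,d^{1/3}\}=n/b^\star$, the claim follows by multiplying the bounds of Theorems \ref{thm:lower} and \ref{thm:upper} by $b$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cvx}}
\begin{proof}
Let $\Lambda:=\log(edS)$, let $N$ be the claimed lower bound, and suppose that $K<N$. Since $N\ge1$ and $\vartheta n\le d$, a small $c$ ensures that $d\ge400\Lambda^2$ and $N\le d/2$. Put
\[
\kappa:=5\sqrt{\Lambda/d},\qquad\rho:=5\Lambda/\sqrt d\le1/4,\qquad p:=10^{-7}\vartheta\Lambda^{-3},
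\]
and choose $\eta=2^{-J}\in[4\rho,8\rho)$. These values meet the requirements of Lemmas \ref{lem:wall} and \ref{lem:noise}.

Choose orthonormal $\bv_1,\dots,\bv_N$ uniformly at random, and let $L(\bt):=\epsilon f(\bx)$ with $\bx:=3\bt$. This loss has a minimizer of norm $1$. The SFO returns $6A\epsilon$ times a sample from $\mathcal Z(\bh_1(\bx),\dots,\bh_N(\bx))$. Its mean lies in $\partial L(\bt)$. Since $A^2=\max\{N,10^4N^3\Lambda/d\}\le c\vartheta n\Lambda^{-6}$, its second moment is at most $36A^2\epsilon^2\cdot144\Lambda^3/p\le G^2$ for small $c$. Thus (S1) and (S2) hold.

Consider a simulated run in which step $k$ is answered from $\mathcal Z(\bh_1(\bx),\dots,\bh_k(\bx))$ instead. Regard the output as step $K+1\le N$. Call a point of step $k$ \emph{typical} if it satisfies \eqref{typical} with $t=k$. In the simulated run, these points depend only on $\bv_1,\dots,\bv_{k-1}$ and independent randomness. Given this information, each vector $(\bv_i+\dots+\bv_j)/\sqrt{j-i+1}$ with $i\ge k$ is uniform on the sphere of the orthogonal complement. By \eqref{cap}, all points are typical except with probability at most $2(S+1)N^2e^{-6\Lambda}\le0.01$.

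Now fix the vectors $\bv_i$ and the seed, and stop both the real and the simulated run at the first point that is not typical. After any common history, Lemmas \ref{lem:wall} and \ref{lem:noise} show that the two laws of the next answer have $\mathrm H^2\le\chi:=5p\Lambda\eta^2$. By backward induction over the at most $S$ calls, the laws of the stopped transcripts satisfy $1-\mathrm H^2\ge(1-\chi)^S$. Their total variation distance is therefore at most
\[
\sqrt{2S\chi}\le\sqrt{16000\,Sp\Lambda^3/d}\le0.04.
\]
Averaging over the vectors and the seed, we find that the real output is typical with probability at least $0.95$. By Lemma \ref{lem:wall}, it then satisfies $L(\bt)-\min L\ge3\epsilon/2$. The optimizer thus fails with probability at least $0.95$ on some fixed instance, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:critcvx}}
\begin{proof}
Write $K:=K^\star_\cv(b)$. Under (S1) and (S2), averaged SGD reaches expected error $\epsilon/3$ in $Cn$ steps with one sample each \cite{njls}. By \cite[Theorem 2]{jst}, which follows \cite{resque}, the same expected error is reached in $C(nd)^{1/3}\log^5(end)$ rounds with $C(n+(nd)^{1/3})\log^7(end)$ calls in total. Markov's inequality gives success probability $2/3$ in both cases. Splitting each round into batches of size at most $b$ adds at most (number of calls)$/b$ steps. Use the first method if $n^2\le d$ and the second otherwise. Since $\min\{n,(nd)^{1/3}\}=n/b^\star_\cv$, this gives the upper bound.

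For the lower bound, first consider the two losses $2\epsilon|\theta_1\pm1|$, where $\theta_1$ is the first coordinate. Their sets of $\epsilon$-minimizers are disjoint. Let the SFO return $n/4$ times a subgradient with probability $4/n$, and $\bm 0$ otherwise. This satisfies (S2), and the average success probability on the two losses is at most $1/2+4Kb/n$. Hence, $Kb\ge n/24$.

Apply Theorem \ref{thm:cvx} with $S:=24Kb$. Since $1\le K\le Cn\le Cd$, we have $\log(edS)\le C\log(ebd)$, and the floor costs at most a factor of $2$. Also, $\min\{\vartheta n,(\vartheta nd)^{1/3}\}\ge\vartheta n/b^\star_\cv$. Together with $Kb\ge n/24$, this gives
\[
Kb\ge\frac{c}{\log^6(ebd)}\min\left\{1,\frac{d}{Kb}\right\}\bar S(b).
\]
Solving for $Kb$ proves the claim.
\end{proof}

\end{document}
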